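# MOPO without Coverage: The Sample Complexity of Leaving the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees in offline reinforcement learning (RL) usually require the data to cover a good policy. In continuous control with noise level $\tau$, moving a constant distance away from the data can cost a density ratio of $\exp(\Omega(1/\tau^2))$. We show that coverage is unnecessary when the dynamics are analytic, a class that includes deep, spectrally normalized networks with tanh, swish or GELU activations. We construct an explicit admissible error estimator from one least-squares fit and a nearest-neighbor distance. With this penalty, model-based offline policy optimization competes, for every reward, with every policy that stays within distance $D$ of the logs of a noisy Lipschitz behavior policy. The sample complexity is quasi-polynomial in $1/\tau$, and its exponent does not depend on the dimension. We determine that exponent, including its leading constant, and show that in high dimension online exploration cannot improve it in the worst case. Arbitrary behavior policies cost exactly one more logarithm in the exponent. Model-free learners, and all learners facing merely smooth dynamics, can require exponentially many samples.

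## 1 Introduction

Logged experience is most valuable when it supports decisions that were never logged. A robot that has only run forward should be able to use those runs to learn to turn. The theory of offline RL says little about this, because its guarantees scale with a concentrability coefficient, which compares the occupancy of a good policy with the data distribution.

Yu et al. [1] introduced model-based offline policy optimization (MOPO) in order to leave the support of the data. Their theorem assumes an *admissible error estimator*: a bound on the model's error at every state and action, including those never observed. They leave its construction open. They also ask why models appear to help so much in the batch setting. This paper takes up the quantitative form of their question: how much data does it take to act well at distance $D$ from all of it?

Our starting point is that dynamics are often analytic even when rewards and optimal policies are discontinuous. An analytic error that is small on the data must remain fairly small away from the data. The difficulty is that logs are narrow, adaptively collected and high-dimensional, so they fill an exponentially small fraction of the volume around a target point. We show that noise nevertheless spreads them along some ray through every target, by an amount independent of the dimension. This reduces the problem to one complex variable.

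Our main contribution is a sharp answer. Suppose that the dynamics are analytic with radius $R$, and that transitions and logged actions carry Gaussian noise of size $\tau$. Put

$$\kappa=\frac{\arctan 1}{R},\qquad G(D)=\log\coth(\kappa D),\qquad \ell=\log\frac1\tau,\qquad \ell_\epsilon=\log\frac1{\tau\epsilon}.$$

For Lipschitz behavior policies, the worst-case number of transitions needed to come within $\epsilon$ of every policy at distance $D$ from the data satisfies

$$\log n=(2+o(1))\,\frac{\ell\,\ell_\epsilon}{G(D)}\qquad(\tau\to0).\tag{1}$$

No stability, mixing or regularity of value functions is assumed. Table 1 compares this with neighboring settings.

| Setting | Worst-case $\log n$ at fixed $\epsilon$ | Results |
|---|---|---|
| Analytic dynamics, Lipschitz behavior | $(2+o(1))\ell^2/G(D)$ | 4.4, 5.1 |
| The same with online queries, in high dimension | $(2+o(1))\ell^2/G(D)$ | 4.4, 5.1 |
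| Analytic dynamics, arbitrary noisy behavior | $\Theta(\ell^3)$ | 4.4, 5.2 |
| Model-free learner, or $C^\infty$ or ReLU dynamics | $\Omega(1/\tau^2)$ | 5.3 |

*Table 1: The cost of acting at a constant distance from the data.*

## 2 Related Work

**Offline RL under partial coverage.** Pessimism competes with covered policies in tabular, linear and Bellman-complete problems [2, 3, 4]. For general model classes, Uehara and Sun [5] replace the density ratio by the largest ratio of test error to training error within the class. Wang et al. [6] obtain horizon-free and second-order bounds under single-policy concentrability. The coefficient of [5] can be $\exp(\Omega(1/\tau^2))$ even for a class of two analytic models (Appendix C.1). We instead bound test error by a *power* of training error, a relation known as a transfer exponent [7]. Nearest-neighbor penalties appear in [8], justified by Lipschitz continuity. A Lipschitz error bound does not shrink at a fixed distance from the data, whereas ours tends to zero.

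**Extrapolation of analytic functions.** Stability of analytic continuation is classical; see [9, 10] for sharp one-dimensional results. Restricting to lines is standard in propagation of smallness [11], and dimension-free volume estimates appear in [12]. Lemma 4.2 uses this classical method. Kalavasis et al. [13] prove transfer inequalities for polynomials. Dong and Ma [14] study uniform recovery and show that it can be exponentially hard for ReLU networks. Recent work treats extrapolation in high-dimensional holomorphic regression [15] and minimax estimation beyond overlap [16]. Our contributions are the dimension-free analysis of closed-loop data, the resulting error estimator, and the matching bounds for policy optimization.

**System identification.** The closest work in control is by Musavi et al. [17], who observed that analyticity makes passive exploration sufficient. They consider stable systems that are linear in finitely many known features, with excitation constants that are shown to exist but are not quantified. We allow nonlinear model classes and unstable systems, and all our constants are explicit.

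**Separations.** Offline RL can be exponentially harder than online RL [18], and model-free learning can be exponentially harder than model-based learning [19]. Our online lower bound adapts the polynomial ridge construction of [20].

## 3 Preliminaries

States lie in $\mathbb R^{d_s}$ and actions in $\mathbb R^{d_a}$. We write $x=(s,a)\in\mathbb R^d$. The true MDP $M$ has discount $\gamma\in(0,1)$, a known initial distribution, and transitions

$$T(x)=\mathcal N(f(x),\tau^2I).$$

A task consists of a known measurable reward $r(x)\in[0,1]$ and a set $\mathcal A$ of permitted actions. Policies may be randomized and history dependent. The return of $\pi$ is $\eta_M(\pi)$, and its normalized occupancy under the true dynamics is $\rho^\pi=(1-\gamma)\sum_t\gamma^t\,\mathrm{Law}(x_t)$. We assume that maxima over policies are attained; otherwise the planning tolerance is added to the bounds.

Let $\mathcal H(R,B)$ be the set of real vector-valued maps on $\mathbb R^d$ that extend to $B$-Lipschitz holomorphic maps on the tube

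$$\Omega_R=\{x+iw:\ x,w\in\mathbb R^d,\ \|w\|<R\}.$$

For a dataset of size $n$, let $K$ be the ball of radius $nR$ around the origin.

**Assumption 3.1 (Model class).** The learner has a finite class $\mathcal F\subset\mathcal H(R,B)$, and some $f^\circ\in\mathcal F$ satisfies $\sup_K\|f^\circ-f\|\le\alpha$.

The data are pairs $(x_i,s_i')$, $i\le n$, with $s_i'=f(x_i)+\tau\xi_i$. Let $\mathcal G_i$ be generated by $x_1,s_1',\dots,s'_{i-1},x_i$. Each $\xi_i$ is standard Gaussian and independent of $\mathcal G_i$.

**Assumption 3.2 (Noisy behavior).** Given $\mathcal G_{i-1}$, the law of $x_i$ is a mixture of laws of the form

$$s\sim\mathcal N(m,\tau^2I),\qquad a\mid s\sim\mathcal N(b(s),\tau^2I),\tag{2}$$

with $b$ measurable. We call the behavior *$L$-Lipschitz* if every such $b$ is $L$-Lipschitz.

Along a trajectory, (2) holds with $m=f(x_{i-1})$. The assumption therefore covers a single long trajectory, and also a replay buffer of fixed-length episodes whose policy changes between episodes. If initial states are not noisy, drop the first transition of each episode. The learner knows $R,B,\tau,\alpha$ and, where applicable, $L$. It does not know the behavior policies.

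MOPO [1] fits a model $\widehat T$ and maximizes the return of $r-\lambda u$ in that model. In the total variation case, $u$ is *admissible* if $D_{\rm TV}(\widehat T(x),T(x))\le u(x)$ for all $x$. We now construct such a $u$.

## 4 Model-Based Offline Policy Optimization without Coverage

We first turn training error into an error bound at every state and action (Section 4.1). We then optimize the penalized model (Section 4.2) and discuss practical model classes (Section 4.3). Proofs are in Appendix B.

### 4.1 Quantifying the uncertainty: from the data to unseen states

Call a distribution $\mu$ **$\sigma$-thick** if, for every point $y$ and every compact set $E$,

$$\sup_{\|v\|=1}\mathrm{Leb}\{t\ge0:\ y+tv\in E\}\ \ge\ \sigma\,\mu(E).$$

Unlike coverage, this is a property of the data alone. The target $y$ can be anywhere.

**Lemma 4.1 (Noise makes data thick).**

(a) A distribution with a locally Lipschitz density $\varphi$ is $\sigma$-thick if $\int\|\nabla\varphi\|\le1/\sigma$.

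(b) In every dimension, the law (2) with $L$-Lipschitz $b$ is $\tau/(4+2L)$-thick, and $\mathcal N(m,\tau^2I)$ is $\tau/4$-thick.

(c) Mixtures of $\sigma$-thick distributions are $\sigma$-thick.

Given $\Lambda>0$, define

$$\Psi_D(t)=7(1+D/R)\,t^{G(D)/\Lambda}\qquad(0<t\le1,\ 0<D<\infty).$$

Set $\Psi_D(t)=\infty$ if $t>1$ or $D=\infty$. This function is nondecreasing in both $t$ and $D$.

**Lemma 4.2 (Extrapolation lemma).** Let $g\in\mathcal H(R,2B)$, let $\mu$ be $\sigma$-thick, and let $\beta,q>0$. Suppose that $\Lambda\ge1+\log(1+3R/(\sigma q))$ and

$$\mu\{x:\ \|x-y\|\le D,\ \|g(x)\|\le\beta BR\}>q.$$

Then $\|g(y)\|\le BR\,\Psi_D(\beta)$.

To apply this to a dataset, fix $p,\delta\in(0,1)$ and discard the transitions with $x_i\notin K$. Let $\hat f\in\mathcal F$ minimize the squared prediction error on those that remain. For $y\in K$, let

$$\Delta(y)=\frac Rn+\text{the distance from $y$ to its $\lceil pn\rceil$-th nearest retained }x_i .$$

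Set $\Delta(y)=\infty$ if $y\notin K$ or too few points remain. Put

$$\iota=\log\frac{4|\mathcal F|}{\delta},\qquad \beta=\frac{4\alpha+8\tau\sqrt{\iota/n}}{BR\sqrt p},\qquad \Lambda=1+\log\Big(1+\frac{192(1+L)R}{p\tau}\Big).$$

For $L$-Lipschitz behavior, our error estimator is

$$e(y)=BR\,\Psi_{\Delta(y)}(\beta)+\alpha+\frac{2BR}{n}.\tag{3}$$

For arbitrary behavior, set $L=0$ in $\Lambda$ and replace $\Psi_{\Delta(y)}$ by $\Psi_{\Delta(y)}\circ\Psi_{\Delta(y)}$.

**Theorem 4.3 (An admissible error estimator).** Suppose that Assumptions 3.1 and 3.2 hold and that $pn\ge4\iota+4d\log(3n^2)$. With probability at least $1-\delta$,

$$\|\hat f(y)-f(y)\|\le e(y)\qquad\text{for all }y\in\mathbb R^d.$$

### 4.2 Policy optimization on distance-penalized MDPs

**Algorithm 1 (MOPO with a distance penalty).**

1. Fit $\hat f$ by least squares and set $\widehat T(x)=\mathcal N(\hat f(x),\tau^2I)$.
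2. Set $u=\min\{1,e/\tau\}$ and $\lambda=\gamma/(1-\gamma)$.
3. Given a task, return an optimal policy $\hat\pi$ for dynamics $\widehat T$ and reward $r-\lambda u$.

**Theorem 4.4.** On the event of Theorem 4.3, simultaneously for all tasks and all policies $\pi$,

$$\eta_M(\hat\pi)\ \ge\ \eta_M(\pi)-\frac{\mathbb E_{\rho^\pi}[u]}{(1-\gamma)^3}.\tag{4}$$

In particular, fix $B,R,D,L,\gamma,p,\delta$ and let $\tau\to0$. Suppose that $d+\log|\mathcal F|\le\tau^{-O(1)}$, $\alpha\le\tau/\sqrt n$ and $\epsilon\in(0,1)$. Then for $n\ge n_0$, with probability at least $1-\delta$, all tasks and policies satisfy

$$\eta_M(\hat\pi)\ \ge\ \eta_M(\pi)-\epsilon-\frac{\rho^\pi\{\Delta>D\}}{(1-\gamma)^3},\tag{5}$$

where

$$\log n_0=(2+o(1))\cdot\begin{cases}\ell\,\ell_\epsilon/G(D)&\text{for $L$-Lipschitz behavior},\\[2pt] \ell^2\ell_\epsilon/G(D)^2&\text{for arbitrary behavior}.\end{cases}$$

**Interpretation:** Inequality (5) charges a comparator only for the time it spends farther than $D$ from the data. The comparator may be deterministic or discontinuous, and the reward may be chosen after seeing the data.

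For Lipschitz behavior, the model error at distance $D$ decays like $n^{-G(D)/(2\Lambda)}$. At a fixed noise level the sample complexity is therefore polynomial in $1/\epsilon$, the horizon, the dimension and $\log|\mathcal F|$. Narrow data hurt only through $\Lambda\approx\log(1/\tau)$.

Distance is much more expensive. For $D\gg R$ we have $G(D)\approx2e^{-2\kappa D}$, so each further $0.44R$ of distance squares the required sample size. This is consistent with the abrupt limit of generalization reported in [1, Appendix E].

### 4.3 Practical model classes

**Neural networks.** Suppose that an activation is real on the real line, and holomorphic and $c$-Lipschitz on $|\mathrm{Im}\,z|<1$, with $c\ge1$. Tanh, softplus, swish and GELU all qualify. A network with $J$ hidden layers and weight matrices of operator norm at most one then lies in $\mathcal H(c^{-J},c^J)$, whatever its width. Indeed, by induction the $j$-th preactivation is real on $\mathbb R^d$ and $c^{j-1}$-Lipschitz on the tube, so its imaginary part has norm below one.

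At fixed depth, with $P$ bounded parameters, a net of the parameter set gives $\alpha\le\tau/\sqrt n$ and $\log|\mathcal F|=O(P\log(nP/\tau))$ whenever $f$ is such a network.

**Bounded noise.** For Lipschitz behavior, the proofs use only sub-Gaussianity, thickness, and a total variation bound under shifts. Suppose that all noise coordinates are independent with the triangular density on $[-\tau,\tau]$. Lemma 4.1(a) gives $\sigma=\tau/(2(1+L)d)$, and a shift by $v$ costs at most $\sqrt d\|v\|/\tau$ in total variation. Theorem 4.3 and (4) then hold with $\Lambda$ increased by $\log d$ and $u=\min\{1,\sqrt d\,e/\tau\}$. In this case the comparator can lie literally outside the support of the data.

## 5 Lower Bounds

This section answers three questions. (1) Can another algorithm, or online exploration, improve the exponent? (2) Is the extra logarithm for arbitrary behavior necessary? (3) Are the model and its analyticity both needed? Proofs are in Appendix C.

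We say that $\pi$ *stays within $D$* if, for each fixed $p$, we have $\rho^\pi\{\Delta>D\}=o(\epsilon)$ with probability tending to one as $\tau\to0$ and $n\to\infty$. The last term of (5) is negligible for such policies.

### 5.1 The exponent is optimal, even online

**Theorem 5.1.** Fix $B,R,D,\gamma$. Let $\tau\to0$, with $\epsilon\le\gamma/4$ and $\log(1/\epsilon)\le\tau^{-o(1)}$. For each $1\le d_a\le\tau^{-2}/\ell$, there are a class $\mathcal F\subset\mathcal H(R,B)$ of $2^{d_a}$ systems, a $0$-Lipschitz behavior policy and a task with the following properties.

(a) In every system, an optimal policy stays within each fixed $D'>D$.

(b) There is $n_1$ with $\log n_1=(2-o(1))\ell\ell_\epsilon/G(D)$ such that every algorithm given $n\le n_1$ transitions is more than $\epsilon$-suboptimal on some system, with probability at least $1/4$.

(c) If $d_a=\lfloor\tau^{-2}/\ell\rfloor$, then (b) holds even when the algorithm may also make $n$ adaptive queries to the true dynamics, at arbitrary states and permitted actions.

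Since $G$ is continuous, Theorems 4.4 and 5.1 prove (1) in this range of parameters. In the worst case over dimension, passive logs and optimal exploration have the same leading exponent.

### 5.2 Irregular behavior costs one more logarithm

**Theorem 5.2.** Fix $\gamma$ and let $\epsilon=\gamma^2/4$. There is $c>0$ such that, for small $\tau$, there are two systems in $\mathcal H(1,4)$ with $d=O(1/\tau)$, a behavior policy satisfying Assumption 3.2, and a task with the following property. Given $n\le\exp(c\ell^3)$ transitions, every algorithm loses more than $\epsilon$ to a policy that stays within distance $4$, on one of the systems, with probability at least $1/4$.

In this construction the behavior policy encodes its state in its action so precisely that the dynamics can cancel their own nonlinearity on the data. Adding action noise does not prevent the cancellation.

### 5.3 The roles of the model and of analyticity

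The following observations are elementary. We use two notions of model-free learning. The first is that of [19], in which states are seen only through rewards and Q-values. The second follows the viewpoint of [21] and concerns what a value class can certify.

Call a kernel $T'$, which may terminate the episode, *complete* for a class $\mathcal Q$ if $T'V\in\mathcal Q$ for every measurable $V$ with values in $[0,1/(1-\gamma)]$. This is the form of Bellman completeness that supports arbitrary reward relabeling. A *value-based certificate* for $\pi$ is a statistic that lower-bounds its return with probability $1-\delta$ under every complete kernel.

**Proposition 5.3.** In (a) and (b), let $\mathcal A=[-D,D]$ and $r=\mathbf 1\{s>D/2\}$, let the behavior be $a\sim\mathcal N(0,\tau^2)$, and let $\tau$ be small.

(a) Let $f_\pm(s,a)=\pm a$. Suppose that an algorithm sees states only through rewards and the Q-functions of stationary policies in these two systems. To be $\gamma/3$-optimal on both with probability $3/4$, it needs $n>\frac1{16}\exp(D^2/(16\tau^2))$.

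(b) The same bound holds for every algorithm if $f_\pm=\pm h(a)$, where $h$ is odd, vanishes on $[-D/2,D/2]$, and has $h(D)=D$. Such an $h$ can be $C^\infty$ or a ReLU network.

(c) Let $T$ be any complete kernel, and let $U$ be a set of states that the data enter with probability at most $\delta'$. With probability at least $1-\delta-\delta'$, a value-based certificate is at most the expected return that $\pi$ collects before its first transition into $U$.

Thus Bellman completeness alone gives no credit for entering unvisited regions. The estimator (3) does, because it uses the observed coordinates of the next state.

## 6 Conclusion

For analytic dynamics, distance to the data can replace coverage. The error estimator that MOPO assumes can be written down explicitly, and the resulting algorithm attains the optimal sample-complexity exponent for Lipschitz behavior.

The results have limits. They require noise in every coordinate and known analyticity constants, and they treat least squares and planning as oracles. Misspecification $\alpha$ is amplified to order $\alpha^{G(D)/\Lambda}$. The exponents are large far from the data, which Theorem 5.1 shows to be unavoidable. Contact dynamics are only piecewise analytic, and Proposition 5.3(b) rules out predicting a contact that was never observed. Extending the theory to systems whose contact modes all appear in the data is a natural next step.

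## Broader Impact

Reusing logs for new tasks can reduce risky experimentation. However, analyticity away from the data cannot be verified from the data. Where thresholds or impacts may occur, our penalty should not be treated as a safety guarantee without independent physical justification.

# Appendix

## A Reminders about the strip

Let $\Sigma=\{z:|\mathrm{Im}\,z|<R\}$. For $z=t+iw$,

$$|\sinh\kappa z|^2=\sinh^2\kappa t+\sin^2\kappa w,\qquad|\cosh\kappa z|^2=\sinh^2\kappa t+\cos^2\kappa w.$$

On $\Sigma$ we have $\sin^2\kappa w\le\frac12\le\cos^2\kappa w$, with equality on the boundary. Hence

$$|\cosh\kappa z|\ge\max\{\kappa|t|,2^{-1/2}\},\qquad\tanh\kappa|t|\le|\tanh\kappa z|\le1.\tag{6}$$

Moreover, $|\tanh\kappa z|\to1$ at $\partial\Sigma$ and at infinity. Since $\coth t\le1+1/t$, integration gives, for $h>0$,

$$\frac1h\int_0^hG(t)\,dt\le1+\log\Big(1+\frac1{\kappa h}\Big).\tag{7}$$

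We use the maximum principle [22, Theorem 2.3.1]: a subharmonic function on a planar domain is nonpositive if its limit superior is nonpositive at every boundary point, including infinity.

## B Proofs of the upper bounds

### B.1 Proof of Lemma 4.1

Part (c) holds because the definition is linear in $\mu$. For the other parts, translate so that $y=0$. Let $\varphi$ be the density and put $\psi_v(t)=t^{d-1}\varphi(tv)$. By polar integration, $\mu$ is $\sigma$-thick provided that

$$\int_{\|v\|=1}\sup_t\psi_v(t)\,dv\le1/\sigma.\tag{8}$$

For almost every $v$, the function $\psi_v$ is integrable. Both $\psi_v(t)$ and $\varphi(tv)$ then have limit inferior zero at infinity.

(a) For almost every $v$,

$$\psi_v(t)\le t^{d-1}\int_t^\infty\|\nabla\varphi(wv)\|\,dw\le\int_0^\infty\|\nabla\varphi(wv)\|\,w^{d-1}dw.$$

Integrating over $v$ gives (8).

(b) Rescale so that $\tau=1$. Write $s=m+\xi$ and $a=b(s)+\zeta$. Almost everywhere,

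$$\nabla\log\varphi=(-\xi+b'(s)^\top\zeta,\ -\zeta).$$

If $d\le4$, the expected norm of this vector is at most $2+2L$, and (a) applies.

Let $d\ge5$, and put $t=\|x\|$ and $W=\|(\xi,\zeta)\|$. Since $\psi_v(0)=0$, we have $\sup\psi_v\le\frac12\int|\psi_v'|$. The left side of (8) is therefore at most $\frac12\mathbb E[|Z|/t]$, where

$$Z=d-1+\langle x,\nabla\log\varphi\rangle=(d-1-W^2)-\langle m,\xi\rangle-\langle b(s),\zeta\rangle+\langle b'(s)s,\zeta\rangle.$$

Both $\|m\|$ and $\|b(s)\|$ are at most $t+W$, and $\|b'(s)s\|\le Lt$. As $\zeta$ is independent of $s$,

$$\frac{|Z|}t\le\frac{|d-1-W^2|}t+(|N_1|+|N_2|)\Big(1+\frac Wt\Big)+L|N_3|,$$

where each $N_j$ is standard normal.

The map $(\xi,\zeta)\mapsto x$ preserves volume, and centered balls maximize Gaussian measure at a given volume. Hence $\mathbb P(t\le h)\le\mathbb P(W\le h)$ for all $h$, which gives

$$\mathbb Et^{-2}\le\frac1{d-2},\qquad\mathbb Et^{-4}\le\frac1{(d-2)(d-4)}.$$

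Also $\mathbb E(d-1-W^2)^2=2d+1$ and $\mathbb EW^4=d(d+2)$. By Hölder's inequality,

$$\mathbb E\frac{|Z|}t\le\sqrt{\frac{2d+1}{d-2}}+2+2\Big(\frac{d(d+2)}{(d-2)(d-4)}\Big)^{1/4}+L\le8+L.$$

This proves the first claim. The second is the case with no action coordinates. ∎

### B.2 Proof of Lemma 4.2

We may assume $\beta\le1$. Thickness gives a unit vector $v$ and a compact set $E\subset[0,D]$ of length $|E|\ge\sigma q$ on which $\|g(y+tv)\|\le\beta BR$. Choose a real unit vector $o$ with $o^\top g(y)=\|g(y)\|$, and define on $\Sigma$

$$\phi(z)=\frac{o^\top g(y+zv)}{7B(D+R)\cosh\kappa z}.$$

By comparison with a point of $E$, the numerator has modulus at most $BR+2B(|\mathrm{Re}\,z|+D+R)$. Since

$$\sqrt2(2D+3R)+2/\kappa\le7(D+R),$$

inequality (6) gives $|\phi|\le1$ on $\Sigma$. Also $|\phi|\le\beta$ on $E$.

Define

$$U(z)=-\frac1{|E|}\int_E\log|\tanh\kappa(z-t)|\,dt.$$

This function is harmonic on $\Sigma\setminus E$ and tends to zero at $\partial\Sigma$ and at infinity. Because $G$ is decreasing, $U(0)\ge G(D)$. For the same reason, (6), (7) and $2/\kappa\le3R$ give

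$$U(z)\le\frac2{|E|}\int_0^{|E|/2}G(t)\,dt\le\Lambda\qquad(z\in\Sigma).$$

Now consider $V=\log|\phi|+(U/\Lambda)\log(1/\beta)$. It is subharmonic on $\Sigma\setminus E$. Its limit superior is nonpositive at $\partial\Sigma$ and at infinity. The same holds at points of $E$, by continuity of $\phi$ and $U\le\Lambda$, and $V\le0$ on $E$ itself. Thus $V(0)\le0$, that is, $|\phi(0)|\le\beta^{G(D)/\Lambda}$. ∎

### B.3 Proof of Theorem 4.3

**Step 1: the error is small on most data.** All sums run over retained transitions. For $h\in\mathcal F$, put

$$W_h=\sum_i\|(h-f)(x_i)\|^2,\qquad S_h=\sum_i\langle(h-f)(x_i),\xi_i\rangle.$$

The squared loss of $h$ exceeds that of $f$ by $W_h-2\tau S_h$. For each real $\theta$, successive conditioning gives $\mathbb E\exp(\theta S_h-\theta^2W_h/2)\le1$. Take $\theta=\pm1/(2\tau)$ and apply a union bound. With probability at least $1-\delta/2$,

$$2\tau|S_h|\le W_h/2+4\tau^2\iota\qquad\text{for all }h\in\mathcal F.$$

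Comparing $\hat f$ with $f^\circ$ yields $W_{\hat f}\le3n\alpha^2+16\tau^2\iota$. Hence $\hat g=\hat f-f^\circ$ satisfies

$$\sum_i\|\hat g(x_i)\|^2\le8n\alpha^2+32\tau^2\iota\le\frac{pn}2(\beta BR)^2.$$

At most $pn/2$ retained points therefore have $\|\hat g(x_i)\|>\beta BR$.

**Step 2: extrapolation from one conditional law.** Let $q=p/8$. Write $\Gamma_D=\Psi_D(\beta)$ for Lipschitz behavior, and $\Gamma_D=\Psi_D(\Psi_D(\beta))$ otherwise. Fix $g\in\mathcal H(R,2B)$ and $y=(y_s,y_a)$, and set

$$E_D=\{x:\ \|x-y\|\le D,\ \|g(x)\|\le\beta BR\}.$$

We claim that every law $\mu$ allowed by Assumption 3.2 satisfies

$$\mu(E_D)>q\quad\Longrightarrow\quad\|g(y)\|\le BR\,\Gamma_D.\tag{9}$$

For Lipschitz behavior, this follows from Lemmas 4.1 and 4.2.

Otherwise, pass to a component (2) that gives $E_D$ mass above $q$. The states whose section of $E_D$ has conditional mass above $q/2$ have total mass above $q/2$. Each such state lies within $D$ of $y_s$. Lemma 4.2 in the action variable, with thickness $\tau/4$, gives $\|g(s,y_a)\|\le BR\,\Psi_D(\beta)$ at each of them. A second application, to $s\mapsto g(s,y_a)$, proves (9).

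**Step 3: few data points are misleading.** Let $\mathcal Y$ be an $R/n$-net of $K$ of size at most $(3n^2)^d$. For $g\in\mathcal F-f^\circ$ and $y\in\mathcal Y$, let $E(g,y)$ be the union of the sets $E_D$ over all $D$ with $BR\,\Gamma_D<\|g(y)\|$.

This set is deterministic and the union is nested. By (9), $\mathbb P(x_i\in E(g,y)\mid\mathcal G_{i-1})\le q$. The number $N$ of data points in it thus satisfies $\mathbb Ee^N\le e^{2qn}$, and so

$$\mathbb P(N\ge pn/2)\le e^{-pn/4}.$$

By the condition on $n$, with probability at least $1-\delta/2$ every set $E(g,y)$ contains fewer than $pn/2$ data points.

**Step 4: conclusion.** Take $y$ with $\Delta(y)<\infty$, and let $y'\in\mathcal Y$ be within $R/n$ of it. At least $pn$ retained points lie within $\Delta(y)$ of $y'$. By Step 1, at least $pn/2$ of them have $\|\hat g\|\le\beta BR$.

If $\|\hat g(y')\|>BR\,\Gamma_{\Delta(y)}$, all these points would belong to $E(\hat g,y')$, contradicting Step 3. Moving from $y'$ to $y$ costs at most $2BR/n$, and replacing $f^\circ$ by $f$ costs at most $\alpha$. ∎

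### B.4 Proof of Theorem 4.4

By Pinsker's inequality and Theorem 4.3, $u$ is admissible. We follow the argument of [1] in a coupling form, which gives a bound under the true occupancy.

Run $\pi$ under $T$ and $\widehat T$, coupling transitions maximally until the trajectories separate. Put

$$A=\sum_t\gamma^t\mathbb E_Tu(x_t),\qquad\hat A=\sum_t\gamma^t\mathbb E_{\widehat T}u(x_t).$$

The first separation occurs in the transition out of $x_t$ with probability at most $\min\{\mathbb E_Tu(x_t),\mathbb E_{\widehat T}u(x_t)\}$. The two discounted expectations of any $[0,1]$-valued function therefore differ by at most $\lambda\min\{A,\hat A\}$.

Apply this to $r$ and to $u$. The penalized return $\tilde\eta$ satisfies

$$\eta_M(\pi)-\lambda(2+\lambda)A\le\tilde\eta(\pi)\le\eta_M(\pi).$$

Now $\hat\pi$ maximizes $\tilde\eta$, while $\lambda(2+\lambda)\le(1-\gamma)^{-2}$ and $A=\mathbb E_{\rho^\pi}[u]/(1-\gamma)$. This proves (4).

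For (5), it suffices that $e\le\tau\epsilon(1-\gamma)^3$ wherever $\Delta\le D$. We have $\Lambda=\ell+O(1)$ and $\log(1/\beta)\ge\frac12\log n-O(\ell)$. For Lipschitz behavior, the first term of (3) is small enough once

$$\log(1/\beta)\ge\frac{\Lambda}{G(D)}(\ell_\epsilon+O(1)).$$

For arbitrary behavior, the factor $\Lambda/G(D)$ is squared. These conditions give the stated values of $n_0$. Both grow faster than any power of $1/(\tau\epsilon)$, so the remaining terms of (3) are negligible and the condition of Theorem 4.3 holds. ∎

## C Proofs of the lower bounds

In each construction the data form one trajectory started from $\mathcal N(0,\tau^2I)$, which is also the task's initial distribution. We write $\Phi$ for the standard normal distribution function.

### C.1 Proof of Theorem 5.1

**Construction.** Take $d_s=1$, $\mathcal A=\{\|a\|\le D\}$, $r=\mathbf 1\{s>0\}$ and $b=0$. For $\theta\in\{\pm d_a^{-1/2}\}^{d_a}$, let

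$$f_\theta(s,a)=c_k\tanh^k(\kappa\langle\theta,a\rangle),\qquad c_k=\frac B{2\kappa k}.$$

Here $k$ is the largest odd integer for which $F:=c_k\tanh^k(\kappa D)\ge4\tau\epsilon/\gamma$. Thus $k=(1+o(1))\ell_\epsilon/G(D)$. By (6), the gradient of $f_\theta$ has norm at most $2\kappa kc_k=B$ on the tube, so $f_\theta\in\mathcal H(R,B)$.

The return is

$$\tfrac12+\sum_{t\ge0}\gamma^{t+1}\,\mathbb E\,\Phi(f_\theta(a_t)/\tau),$$

and the action $D\theta$ maximizes every term. Under this policy the states are Gaussian with mean $o(1)$ and variance $\tau^2$. They exceed any fixed constant in absolute value with probability $e^{-\Omega(1/\tau^2)}=o(\epsilon)$. The data satisfy $\mathbb E\|x_i\|^2=O(\tau^2d_a)=o(1)$. Markov's inequality now gives (a).

**No policy suits both signs.** The law of a policy's first action does not depend on $\theta$, and $f_{-\theta}=-f_\theta$. Its suboptimalities under $\theta$ and $-\theta$ therefore sum to at least

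$$\gamma\,(2\Phi(F/\tau)-1)>2\epsilon,$$

using $2\Phi(t)-1\ge0.68t$ on $[0,1]$. An output independent of a uniformly random $\theta$ thus fails with probability at least $1/2$.

**Indistinguishability.** Let $P_\theta$ be the law of the algorithm's transcript, and let $P_0$ be its law when $f=0$. Under $P_0$, all actions are independent of $\theta$. Averaging over $\theta$,

$$\mathbb E\langle\theta,a\rangle^{2k}\le(2k-1)!!\,v^k\le(kv)^k.$$

For logged actions we may take $v=\tau^2$. For queries we may take $v=D^2/d_a$, since even moments of Rademacher sums are at most the corresponding Gaussian moments. Use the larger value in (c). In both cases $v=\tau^{2-o(1)}$.

The chain rule, over at most $2n$ transitions, gives

$$\mathbb E_\theta\,\mathrm{KL}(P_0\|P_\theta)\le n\,c_k^2(\kappa^2kv)^k/\tau^2.$$

Let $n_1$ make the right side equal to $1/8$. Since $k\to\infty$ and $k=\tau^{-o(1)}$, we have $\log n_1=(2-o(1))k\ell$. For $n\le n_1$, Pinsker's inequality bounds the average total variation distance by $1/4$. The average failure probability is then at least $1/4$, proving (b) and (c). ∎

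**The coefficient of [5].** Take $d_a=1$, the class $\{0,f_1\}$, true dynamics $0$, and the comparator $a=D$. Choose instead an odd $k\approx c/\tau^2$ with $c$ small. Then $|f_1|=O(\tau^2)$, so total variation distance is proportional to $|f_1|/\tau$ up to constants. The ratio of squared errors under the comparator and under the data is at least a constant times

$$\tanh^{2k}(\kappa D)/(\kappa^2k\tau^2)^k=\exp(\Omega(1/\tau^2)).$$

### C.2 Proof of Theorem 5.2

Let $R=1$. Below, $C$ denotes absolute constants. Put $h(t)=\tanh^k(\kappa t)/k$, where $k$ is the largest odd integer with $h(1)\ge\tau$. Then $k=\Theta(\ell)$, $h\in\mathcal H(1,2)$, and

$$\nu:=h(\sqrt\tau)\le\tau^{k/2}=e^{-\Omega(\ell^2)}.$$

**An analytic decoder.** Let $J$ be an even integer with $J\sim c_1\ell^2$, for a small constant $c_1$. Put $m=\lceil1/\tau\rceil$ and $N=\lfloor\tau^{-J/6}\rfloor$. Choose unit vectors $b_1,\dots,b_N\in\mathbb R^m$ with $|b_i^\top b_j|\le\tau^{1/3}$ for $i\ne j$. Normalized random sign vectors work, by Hoeffding's inequality and a union bound. Let $t_1,\dots,t_N$ be equally spaced from $-\nu$ to $\nu$. Define

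$$w_j(a)=b_j^\top a\;e^{1-a^\top a},\qquad P(w)=\sum_{i=J}^{2J}\binom{2J}iw^i(1-w)^{2J-i},\qquad\chi(a)=\sum_jt_jP(w_j(a)).$$

The binomial expansion gives, for complex $w$,

$$|P(w)|\le\big(4|w|(1+|w|)\big)^J,\qquad|1-P(w)|\le\big(4|1-w|(1+|w|)\big)^J.\tag{10}$$

On $\Omega_2$, the vector $ae^{1-a^\top a}$ has norm at most $C$. The Gram matrix of the tensors $b_j^{\otimes J/2}$ has operator norm at most $1+N\tau^{J/6}\le2$. Hence $\sum_j|w_j|^J\le2C^J$.

By (10), $|\chi|\le\nu C^J\le\tau^2$ on $\Omega_2$ when $c_1$ and $\tau$ are small enough. Cauchy's estimate then makes $\chi$ $\tau^2$-Lipschitz on $\Omega_1$.

**The systems.** States are pairs $(s^{(1)},s^{(2)})$, and actions are pairs $(z,a)\in\mathbb R\times\mathbb R^m$. Let $\mathcal A$ be the ball of radius $2$, and set

$$f_\pm(s,z,a)=\big(z,\ \pm[h(s^{(1)})-\chi(a)]\big),\qquad r=\mathbf 1\{s^{(2)}>0\}.$$

Both maps lie in $\mathcal H(1,4)$. The behavior policy has mean action $(0,b_j)$, where $t_j$ is the grid point nearest to $h(s^{(1)})$.

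**Indistinguishability.** At each step, except with probability $e^{-\Omega(1/\tau)}$, we have $|s^{(1)}|\le\sqrt\tau$ and $\|a-b_j\|\le\tau^{1/3}$. Then $w_j=1+O(\tau^{1/3})$, and $w_i=O(\tau^{1/3})$ for $i\ne j$. By (10),

$$|h(s^{(1)})-\chi(a)|\le2\nu/N+\nu N(C\tau^{1/3})^J=e^{-\Omega(\ell^3)}.$$

Coupling step by step, the two data laws are within total variation distance $ne^{-\Omega(\ell^3)}$. This is at most $1/4$ for $n\le e^{c\ell^3}$.

**No policy suits both signs.** In the system $f_\pm$, compare with the constant action $(\pm2,0)$, which stays within distance $4$. The term $\chi$ changes each conditional expected reward by at most $\tau$. Since $h$ is increasing, no policy beats this comparator by more than $O(\tau)$ at any time step.

At time $2$, each comparator earns at least $\Phi(1)-o(1)$. For any fixed policy, the expected rewards at time $2$ in the two systems sum to $1+O(\tau)$. Its two losses therefore sum to at least $\gamma^2(0.68-o(1))>2\epsilon$. The two failure probabilities of any algorithm thus sum to at least $3/4$. ∎

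### C.3 Proof of Proposition 5.3

In (a) and (b), for any first action, the probabilities of a reward at the next step in the two systems sum to at most $1$. In each system the best action achieves at least $\Phi(D/(2\tau))=1-o(1)$. The dynamics do not depend on the state, so no policy is $\gamma/3$-optimal in both. It remains to couple the algorithm's observations with probability $3/4$ when $n\le\frac1{16}e^{D^2/(16\tau^2)}$.

(a) Every Q-function is $r(s)$ plus a function of $a$. Use the same logged actions in both systems. The observations then agree unless some state exceeds $D/2$. Each state is a centered Gaussian of variance at most $2\tau^2$, so this has probability at most $4ne^{-D^2/(16\tau^2)}\le1/4$.

(b) Use the same actions and noise in both systems. The data agree unless some $|a_i|>D/2$, which has probability at most $2ne^{-D^2/(8\tau^2)}\le1/4$.

(c) Let $T'$ follow $T$, but terminate the episode on a transition into $U$. Then $T'V=T(V\mathbf 1_{U^c})\in\mathcal Q$, so $T'$ is complete and the certificate must be valid for it. The data laws under $T$ and $T'$ differ by at most $\delta'$ in total variation. ∎
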